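# Convergence of a Distributed Learning Automata Shortest Path Algorithm Is Undecidable on Unweighted Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beigy and Meybodi state that their Algorithm 4, a network of reward-inaction automata, converges to the shortest path with probability arbitrarily close to one if its step length is small enough. We show that this statement fails on directed graphs with cycles, even when every edge has length one, and that it has no effective repair. We take uniform initial probabilities, the running-average threshold, and step lengths computed from the scaled probabilities of the enabled actions. From a Diophantine equation we construct a graph on which the statement holds if and only if the equation is solvable. Hence the set of graphs on which it holds is undecidable. Even within that set, no computable function of the number of nodes bounds the reciprocal of the required step length, or the number of iterations needed at the best step length.

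*Keywords*: Distributed learning automata, shortest path problem, ε-optimality, undecidability, replicator dynamics

## 1. Introduction

Breadth-first search finds a shortest path of an unweighted graph in linear time. Learning algorithms are meant for the harder case in which the edge lengths are random with unknown distributions, so constant lengths should be their easiest input. Three questions can be asked about such an algorithm:

(1) on which graphs a small step length makes it converge to the shortest path;

(2) how small the step length must be;

(3) how many iterations it then needs.

Beigy and Meybodi [1] place a learning automaton at every node and reinforce a sampled path when it is shorter than the average of the earlier samples. Their Algorithm 4 avoids loops by disabling actions, as in [2], and enlarges the step length along the path by a rule taken from hierarchical automata [3]. Their Theorem 1 answers question (1) with all graphs that have a unique shortest path. The general proof is outlined, and details are given for one acyclic graph with five nodes. The method of proof was later used for extended distributed learning automata [4]. For pursuit automata, gaps in the convergence proofs have been found and repaired [5,6]. For reinforced random walks, there are rules that find shortest paths [7] and rules that do not [8].

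A separate line of work concerns the computational power of learning in games. Andrade, Frongillo and Piliouras [9] proved that continuous-time replicator dynamics is Turing complete, and Hirota [10] proved that its basin probabilities can be noncomputable. In those results the dynamics is deterministic, and the computation is written into a freely chosen payoff matrix and initial state.

In this paper we show that, for Algorithm 4, none of the three questions has a computable answer. The result concerns the discrete random algorithm itself, started from uniform probabilities, with an unweighted graph as its only input. We know of no earlier undecidability result for this algorithm. The main step is to show that loop avoidance and the step length rule together let two automata play an arbitrary integer matrix game, although all automata receive the same reward. We then make the outcome of the game decide whether the shortest path survives.

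Section 2 specifies the algorithm. Section 3 gives the construction and its analysis, Section 4 draws the consequences, and Section 5 concludes.

## 2. Graphs, Learning Automata, and Distributed Learning Automata

### 2.1. *Graphs*

Let $G$ be a finite directed graph with source $s$, destination $d$ and unit edge lengths. A *prefix* is a simple path that starts at $s$ and does not continue past $d$. It is *complete* if it ends at $d$. We write $\ell_\pi$ for the length of a complete path $\pi$, and $\ell_{\max}$ for the largest such length. We assume that there are at least two complete paths and that the shortest one, $\pi^*$, is unique. Its length is $\ell^*$.

An edge $e$ leaving the last node of a prefix $\sigma$ is *enabled* if its head is not on $\sigma$. The extended prefix is then written $\sigma e$.

### 2.2. *Learning Automata*

The automaton at a node keeps a probability $p_e$ for each outgoing edge $e$. We also write $p(u,v)$ when $e=(u,v)$. Initially these probabilities are uniform.

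Following [2], the automaton scales the probabilities of its enabled edges to a probability vector $\hat p$ and samples an edge from $\hat p$. A reward with step length $a'$ multiplies $\hat p$ by $1-a'$ and adds $a'$ to the chosen component. The scaling is then undone, so disabled edges keep their probabilities. A penalty changes nothing. This is the $L_{R-I}$ scheme with a changing number of actions.

### 2.3. *Distributed Learning Automata*

Fix $a\in(0,1)$. An iteration of Algorithm 4 of [1] has three steps.

1. Walk from $s$, letting the automata choose the edges. If no edge is enabled before $d$ is reached, the walk *dies* and nothing changes.
2. If the walk is complete and shorter than the threshold $T$, reward its automata in order. The first uses step length $a$. Each later one uses the step length of its predecessor, divided by the updated scaled probability of the predecessor's chosen edge.
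3. After a complete walk, set $T$ to the average length of all complete walks so far. Initially $T=0$.

Our proofs also apply if walks of length exactly $T$ are rewarded. Step 2 is equation (7) of [1], read with scaled probabilities. This reading ensures that all step lengths lie in $(0,1)$, as is asserted there. Step 3 is the threshold in the pseudocode of [1], also used in [4]. Equation (6) of [1] displays a different average, which we do not consider. As in Theorem 1 of [1], the algorithm runs without a stopping rule.

Let $q(\sigma)$ be the probability that the next walk begins with $\sigma$. A subscript $k$ denotes the value after $k$ iterations. Put

$$\Gamma(a)=\mathrm{Prob}\,[\,q_k(\pi^*)\to1\,].$$

The algorithm is *ε-optimal on* $G$ if $\Gamma(a)\to1$ as $a\to0$.

Let $b=a/(1-a)$. By induction along a rewarded path, the automaton at the end of its prefix $\sigma$ uses step length $b/(q(\sigma)+b)$, and the scaled probability of its chosen edge $e$ becomes $(q(\sigma e)+b)/(q(\sigma)+b)$. Therefore, for every edge $e$ enabled after $\sigma$,

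$$q^{\rm new}(\sigma)=(1-a)q(\sigma)+a,\qquad
\frac{p_e^{\rm new}}{p_e}=\frac{1+\mathbf 1[e\text{ chosen}]\,b/q(\sigma e)}{1+b/q(\sigma)}.\tag{1}$$

Let $\theta_\pi$ be the indicator that the complete path $\pi$ would be rewarded at the current threshold. Define

$$V(\sigma)=\sum_{\pi\text{ extends }\sigma}\frac{q(\pi)\theta_\pi}{q(\sigma)},\qquad
\Delta_e=\sum_\sigma\,[V(\sigma e)-V(\sigma)],\tag{2}$$

where the second sum is over the prefixes after which $e$ is enabled. Thus $V(\sigma)$ is the reward probability given $\sigma$. If $q(\sigma e)\ge\mu$ for all prefixes in that sum, then (1) gives, conditionally on the past,

$$E[\log p_e^{\rm new}-\log p_e]=b\Delta_e+O(b^2/\mu),\qquad
|\log p_e^{\rm new}-\log p_e|\le b/\mu .\tag{3}$$

The implied constant depends only on the number of these prefixes. In (2) every prefix counts once, however improbable it is. The construction rests on this fact.

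## 3. The Proposed Construction

We begin with two lemmas. The first reduces ε-optimality to a question about differential equations, by the usual small-step argument (compare [11]).

A *limit trajectory* consists of positive action probabilities $p(t)$, initially uniform, and measurable functions $\theta_\pi(t)\in[0,1]$, with the following properties. The functions $\log p_e$ are absolutely continuous and satisfy $(\log p_e)'=\Delta_e$. With

$$N(t)=\int_0^t\sum_\pi q(\pi),\qquad T(t)=\frac1{N(t)}\int_0^t\sum_\pi q(\pi)\ell_\pi ,$$

the value $\theta_\pi(t)$ is a nonincreasing function of $\ell_\pi$, equal to 1 if $\ell_\pi<T(t)$ and to 0 if $\ell_\pi>T(t)$. Such relations are always understood almost everywhere. Note that

$$NT'=\sum_\pi q(\pi)(\ell_\pi-T).\tag{4}$$

**Lemma 1.** *(a) Suppose that a limit trajectory and a complete path $\pi$ satisfy $(\log q(\pi))'\ge1-V(s)-\zeta(t)$ for all large $t$, where $\zeta\ge0$ is integrable. Then $\limsup T(t)\le\ell_\pi$.*

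*(b) If $q(\pi^*)\to1$ and $T\to\ell^*$ on every limit trajectory, then the algorithm is ε-optimal on $G$.*

**Proof:** (a) The hypothesis implies that $q(\pi)$ stays above some $q_0>0$. Since $q(\pi)\le1$, it also implies that $1-V(s)$ is integrable. The paths longer than $T$ have total probability at most $1-V(s)$, and $N(t)\le t$. So, when $t\ge1$ and $T>\ell_\pi$, equation (4) gives

$$T'\le \frac{\ell_{\max}(1-V(s))}{N(1)}-\frac{q_0(T-\ell_\pi)}{t}.$$

The first term is integrable and $\int dt/t$ diverges. Hence $(T-\ell_\pi)_+\to0$.

(b) Use the time scale $t=bk$ on a bounded interval. Each $|\Delta_e|$ is at most the number of prefixes. Stop the process when some $\log p_e$ falls below a sufficiently negative constant. By (3), each stopped $\log p_e$ is the sum of its initial value, $b\sum_k\Delta_e$, an error $O(b)$, and a martingale of variance $O(b)$. So the probability of stopping tends to zero.

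Similarly, $b$ times the number of complete walks and $b$ times their total length are within $o(1)$ of their Lipschitz compensators, in probability. These processes, together with the Lipschitz processes $b\sum_k\theta_\pi$, form a tight family. The drift $\Delta_e$ is continuous in $p$ and linear in $\theta$. Hence every subsequential limit as $a\to0$ is almost surely a limit trajectory.

By hypothesis, with probability tending to one the algorithm therefore reaches a state with more than $1/b$ complete walks, with $\ell^*<T<\ell^*+\frac12$, and with $q(\pi^*)>1-2^{-\ell_{\max}-1}$. Let $S$ be the sum of $\ell_\pi-\ell^*-1$ over all complete walks so far. In that state $S<-1/(2b)$.

While $S<0$, the path $\pi^*$ is the only one rewarded. So $q(\pi^*)$ does not decrease, and $2^S$ is a supermartingale. With probability at least $1-2^{-1/(2b)}$, the sum $S$ stays negative forever. On that event $\pi^*$ is almost surely rewarded infinitely often, and (1) gives $q_k(\pi^*)\to1$. ∎

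For an integer polynomial $P$ in several variables with $P(0)\neq0$, let $H(P)$ be the least maximum norm of an integer zero. Put $H(P)=\infty$ if there is no integer zero.

The second lemma combines known ideas. These are Richardson's trigonometric encoding of Diophantine equations [12], the removal of the constant π from it [13], and the passage from polynomial systems to replicator equations [14,15], which is also used in [9]. We give a proof because we need integer data and a uniform initial state.

**Lemma 2.** *From $P$ one can compute positive integers $m,n,\Lambda$, a set $J\subset\{1,\dots,m\}$ and an $m\times m$ matrix $R$ with entries in $4m\mathbb Z$ that have the following property. Let $x(t)$ solve*

$$x_i'=x_i\big((Rx)_i-x\cdot Rx\big),\qquad x_i(0)=1/m,\tag{5}$$

*and put $\varphi=\sum_{j\in J}x_j$. Then $\varphi(t)\ge2/n$ for $0\le t\le H(P)/\Lambda$. If $H(P)<\infty$, then $\varphi(t)\to0$.*

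**Proof:** In this proof $\pi=3.14\ldots$ and $P$ has $r$ variables. Choose an integer $C\ge1$ so large that $\Psi(y)=C(1+|y|^2)^C$ is at least $(1+3|y|)\|\nabla P(y')\|_1$ whenever $\|y'-y\|_\infty\le1$. For $\tau\ge0$ put

$$\xi_i=\tau\sin(\tau^{2i+1})\quad(0\le i\le r),\qquad \xi=(\xi_1,\dots,\xi_r),\qquad \omega=\frac{\tau(3+\sin\xi_0)}{1+\tau},$$

$$F(\tau)=-1+\frac8{(1+\tau)^2}+8P(\xi)^2+2\Psi(\xi)^2\Big(\sin^2\omega+\sum_{i=1}^r\sin^2(\omega\xi_i)\Big).$$

Suppose that $F(\tau)<1$. Then $\tau>1$, $|P(\xi)|<\frac12$, and each sine in the last bracket is less than $1/\Psi$ in absolute value. Since $\omega\in[1,4]$, we have $|\omega-\pi|\le3|\sin\omega|$, and so $|\sin\pi\xi_i|\le(1+3|\xi|)/\Psi$. The integer point $z$ nearest to $\xi$ thus satisfies $\|z-\xi\|_\infty\le(1+3|\xi|)/(2\Psi)$. It follows that $|P(z)|<1$, so $P(z)=0$ and $H(P)\le\tau+\frac12$. Consequently $F\ge1$ on $[0,H(P)/2]$.

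Next fix $y\in\mathbb R^{r+1}$ and a large $L$. The function $\xi_i$ takes the value $y_i$ on every subinterval of $[L,\infty)$ of length $2\pi L^{-2i}$. Starting from $\tau_{-1}=L$, choose $\tau_i\in[\tau_{i-1},\tau_{i-1}+2\pi L^{-2i}]$ with $\xi_i(\tau_i)=y_i$. Since $\xi_i'=O(L^{2i+1})$ in this range, $\xi_i(\tau_r)=y_i+O(1/L)$ for all $i$. If $(y_1,\dots,y_r)$ is an integer zero of $P$ and $\sin y_0=\pi-3$, then $F(\tau_r)\to-1$ as $L\to\infty$. So $F$ has a first zero $\tau^*$ when $H(P)<\infty$. Otherwise put $\tau^*=\infty$.

Take as generators the functions $1+\tau$, $1+\frac12\sin\psi$ and $2-\cos\psi$, where $\psi$ runs through $\tau^{2i+1}$, $\xi_0$, $\omega$ and $\omega\xi_i$. They are positive and equal 1 at $\tau=0$. The ring of rational Laurent polynomials in them contains $F$ and is effectively closed under differentiation. Choose a finite list of Laurent monomials, including 1, whose span contains $F'$ and the logarithmic derivative of every generator.

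Let $X_1,\dots,X_m$ consist of this list, indexed by $J$, followed by the same list multiplied by $F(0)/F$. Here $F(0)=7+8P(0)^2$ is an integer. Then $X_i(0)=1$, and $X_i'/X_i=(R^0X)_i$ on $[0,\tau^*)$ for a rational matrix $R^0$. Choose an integer $\Lambda_0\ge1$ such that $R=\Lambda_0R^0$ has entries in $4m\mathbb Z$, and change time by $dt/d\tau=\sum_iX_i/\Lambda_0$. Then $x=X/\sum_iX_i$ solves (5), and

$$\tau\le\Lambda_0t,\qquad \varphi=\frac{F}{F+F(0)}.$$

If $\tau^*<\infty$, then $\int^{\tau^*}d\tau/F$ diverges, so $\tau\to\tau^*$ corresponds to $t\to\infty$. The lemma follows with $n=2+2F(0)$ and $\Lambda=2\Lambda_0$. ∎

**Theorem 1.** *From an integer polynomial $P$ with $P(0)\ne0$ and a rational $\delta\in(0,1)$, one can compute a directed graph $G(P,\delta)$ with unit edge lengths, in which $\pi^*$ has length 5 and every other complete path has length greater than $5/\delta$, such that the algorithm of Section 2.3 behaves as follows.*

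*(i) If $P$ has an integer zero, the algorithm is ε-optimal on $G(P,\delta)$.*

*(ii) For every $a\in(0,1)$ with $a\ge\exp(-H(P))$,*

$$\mathrm{Prob}\,[\,q_k(\pi^*)\ge\tfrac12\text{ for some }k\,]\le\delta .$$

*In particular, if $P$ has no integer zero, then $\Gamma(a)\le\delta$ for every $a\in(0,1)$.*

**Outline of the Proof:** The short routes pass through *traps*, whose automata are taught by rare prefixes to lead the common walk into a dead end. Most walks therefore take a long direct route, which keeps the threshold high. Meanwhile two rarely visited automata follow (5).

If $\varphi\to0$, a *switch* opens another short route. The threshold then falls, the trap on $\pi^*$ stops working, and $\pi^*$ wins. If the switch stays closed for a time of order $\log(1/a)$, the probability of $\pi^*$ becomes so small that it is unlikely ever to be sampled again.

We now describe the graph, prove three more lemmas, and give the full proof.

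### 3.1. *The Graph*

We first build a multigraph with nonnegative integer *weights*. Weights that are not mentioned are zero. Take $m,n,J,R$ from Lemma 2. Put $D=30m+30$ and $B=Z+D+1$. The integers $Z,K_1,K_2,K_3$ are fixed below. For $1\le i,j\le m$ let

$$M_{ij}=\tfrac14R_{ij}-Cmi+Cj-\tfrac1{4m}\sum_kR_{kj}+C'.$$

Also put $M_{0j}=M_0$, $M_{m+1,j}=n\mathbf 1[j\in J]$ and $M_{m+2,j}=0$. Choose the integers $C,C',M_0$, in this order, so large that $M_{ij}$ is nonincreasing in $i$ for $0\le i\le m+2$. Substitution shows that, for every probability vector $x$,

$$4\sum_{j=1}^mM_{ij}x_j+4\sum_{k=1}^mM_{ki}=(Rx)_i+(\text{a term independent of }i).\tag{6}$$

The multigraph has six parts.

- **Traps.** There are three traps, whose nodes carry the subscripts 1, 2, 3. Each has the edges
$$u\to v\to y,\qquad u\to u'\to u''\to o,\qquad v\to v'\to v''\to o,\qquad u''\to y,\qquad v''\to v,$$
together with disjoint two-edge routes from $y$ to $u$. Traps 1 and 2 have one such route, and trap 3 has $K_2$. We identify $o_3$ with $d$ and give $v_3''\to d$ weight 1. The edges $u\to u'$ and $v\to v'$ are called *escapes*. The edges $u\to v$ and $v\to y$ are called *turns*.
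- **Hub.** Each of $o_1,o_2$ has edges to $d$ and to a node $h$. The node $h$ has edges to a node $c$ and to all six nodes $u_i'',v_i''$. The edge $h\to u_3''$ has weight $Z$.
- **Switch.** There are edges $f\to f'\to c\to d$, and an edge $f\to A$ of weight $10m+12$. At $f$, the escape is $f\to f'$ and the turn is $f\to A$.
- **Players.** For $\lambda\in\{0,1\}$ there is an edge $A\to A_\lambda$. For $1\le i\le m$ there is an edge $A_\lambda\to r_{\lambda i}$ of weight $10i$, there are edges from $r_{\lambda i}$ to $A_{1-\lambda}$ and to a *gate* $g_{\lambda i}$, and there is an edge $g_{\lambda i}\to d$ of weight $Z-10i$.
- **Spine.** There are nodes $z_0,\dots,z_{2m}$ and edges $c\to z_0$, $z_{2m}\to f$ and $z_{2m}\to f^\circ\to A$. Order the gates arbitrarily. If the $l$-th gate is $g_{\lambda j}$, add the edges $z_{l-1}\to g_{\lambda j}\to z_l$. Also add parallel *bypass* edges $z_{l-1}\to z_l$. For each $0\le k\le m+1$, there are $M_{kj}-M_{k+1,j}$ bypasses of weight $D-10k$, said to have *slack* $k$. If $j\notin J$, there are also $n$ *heavy* bypasses of weight $D+2$.
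- **Source.** There are $K_1$ parallel *direct* edges $s\to d$ of weight $B+5$. The other edges from $s$ go to $u_1$ and $u_2$ with weight 1, to $f$ with weight $2D$, and to a node $w$. The node $w$ has edges to $u_3$ and to $K_3$ nodes without outgoing edges.

A complete path contains at most one edge whose weight involves $Z$. So we can compute $W\ge10$, independent of $Z,K_1,K_2,K_3$, such that every complete path has weight in $[0,W-1]$ or in $[Z-W,Z+W-1]$. Paths of the first kind are called *short*. Put $Z=100W^2$. Choose an integer $U\ge5/\delta$ that exceeds the number of edges of every prefix of the multigraph. This number does not depend on $K_1,K_2,K_3$.

To obtain $G(P,\delta)$, replace every edge of weight $j$ by a path of $1+Uj$ unit edges. A complete path of weight $j$ then has length strictly between $Uj$ and $U(j+1)$. No prefix visits the head of a positive-weight edge before its tail, so such an edge is never disabled. Nodes with one action leave step lengths unchanged. We may therefore analyze the algorithm on the multigraph.

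The only complete path of weight zero is $\pi^*=(s,w,u_3,u_3',u_3'',d)$, which proves the assertion about lengths in Theorem 1. We write $\rho$ for the short path $(s,f,f',c,d)$.

Put $\eta=1/(4(Z+W))$ and $t_0=10(Z+W)$. Fix $K_1$ so large that

$$\frac{4\exp(t_0)}{K_1}\le\eta,\qquad \frac{32\exp(112/\delta)}{K_1\delta\eta}\le\frac\delta8.\tag{7}$$

If at most a fraction $\eta$ of the walks are not direct, then $T$ is within $2\eta\ell_{\max}\le U/2$ of the direct length $U(B+5)+1$. In that case

$$U(B+4)<T<U(B+6).\tag{8}$$

The positive integers $K_2$ and $K_3$ are chosen in the proof of part (ii).

### 3.2. *Properties of the Graph*

A walk that enters trap $i$ at $u_i$, coming from $s$ or $w$, can reach $o_i$ in exactly two ways: by escaping at $u_i$, or by turning at $u_i$ and escaping at $v_i$. Hence exactly four prefixes end at $h$, and each has weight 1.

Consider a prefix that continues from $h$ along the whole spine and bypasses only the gate $g_{\lambda j}$. All other gates have been visited, so it can reach $d$ only through $g_{\lambda j}$. Its completions from $A$ are

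$$\textit{straight: }A,A_\lambda,r_{\lambda j},g_{\lambda j},d;\qquad
\textit{crossing at }i\textit{: }A,A_{1-\lambda},r_{1-\lambda,i},A_\lambda,r_{\lambda j},g_{\lambda j},d.$$

**Lemma 3.** *Every complete path that is not direct has weight at most $B$, exactly $B+2$, or at least $B+10$. Apart from $\rho$, every complete path through $f$ or $A$ of weight below $B+10$ passes through $h$ and uses exactly one bypass. For a fixed prefix ending at $h$ and a fixed bypassed gate $g_{\lambda j}$, these paths are:*

- *$M_0$ straight paths through $f^\circ$, of weight at most $B$;*
- *for each $1\le i\le m$, $M_{ij}$ paths through $f^\circ$ crossing at $i$, of weight at most $B$;*
- *$n$ straight paths of weight $B+2$, which pass through $f$ if $j\in J$ and through $f^\circ$ otherwise. Their length does not depend on the gate.*

**Proof:** A path that is not direct and avoids the gates has weight at most $\max(Z+2,2D)\le B$. A path that starts with $s,f$ and differs from $\rho$ leaves for $d$ from a gate, so its weight is at least $2D+Z-10m\ge B+10$.

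All remaining paths pass through $h$ and $z_0$. With two or more bypasses, the weight is at least $1+2(D-10m-10)+Z-10m=B+10$. A path that leaves the spine for $d$ before $z_{2m}$, after at most one bypass, has weight at most $1+(D+2)+(Z-10)<B$. A walk that reaches $z_{2m}$ without a bypass cannot be completed.

Suppose the walk reaches $z_{2m}$ with one bypass, of slack $k$. Through $f^\circ$, its straight completion has weight $B-10k$, and its completion crossing at $i$ has weight $B-10k+10i$. Exactly $M_{ij}$ bypasses have slack at least $i$. Passing through $f$ adds $10(m+1)+2$. The weight is then below $B+10$ only for a straight completion with $k=m+1$, where it is $B+2$.

After a heavy bypass, the straight completion through $f^\circ$ has weight $B+2$, and all others have weight at least $B+12$. Finally, all paths of weight $B+2$ have the same number of edges after $h$. ∎

Write $x_{\lambda i}=p(A_\lambda,r_{\lambda i})$ and $\kappa_{\lambda i}=p(r_{\lambda i},g_{\lambda i})$. For each prefix ending at $h$, the extensions of weight $B+2$ share one value of $\theta$. Let $\Theta\in[0,4]$ be the sum of these four values, and put $\nu=4M_0+n\Theta$.

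**Lemma 4.** *Let the action probabilities be positive. Let $\theta_\pi$ depend only on $\ell_\pi$, with $\theta_\pi=1$ for weights at most $B$.*

*(a) At each of the six nodes $u_i,v_i$, consider the prefixes after which both edges are enabled. At most one has $V(\sigma\,\mathrm{escape})>0$. At least two pass through $h$ and have $V(\sigma\,\mathrm{turn})=1$. At $u_3$ there are $4K_2$ prefixes of the latter kind.*

*Suppose also that $\theta_\pi=0$ for weights at least $B+10$.*

*(b) The drifts $\Delta_e$ of $\log x_{\lambda i}$ and $\log\kappa_{\lambda i}$ are, respectively,*

$$\Phi_{\lambda i}-\sum_jx_{\lambda j}\Phi_{\lambda j}\quad\text{and}\quad\nu(1-\kappa_{\lambda i}),\qquad\text{where }\ \Phi_{\lambda i}=(Rx_{1-\lambda})_i+\nu\kappa_{\lambda i}.\tag{9}$$

*(c) The prefix $\sigma=(s,f)$ has $V(\sigma\,\mathrm{escape})=p(c,d)$ and $V(\sigma\,\mathrm{turn})=0$. All other prefixes ending at $f$ have $V(\sigma\,\mathrm{escape})=0$, and their values $V(\sigma\,\mathrm{turn})$ add up to*

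$$\Xi=n\Theta\sum_\lambda p(A,A_\lambda)\sum_{j\in J}x_{\lambda j}\kappa_{\lambda j}.$$

**Proof:** (a) One prefix reaches $u$ without passing through $h$, and one reaches $v$ in this way. Every other prefix with a choice at $u$ has come through $u''$ and $y$, so its escape dies at $u'$. Every other prefix with a choice at $v$ has come from $v''$, so its escape dies at $v'$.

Now take a prefix ending at $h$ that has not visited the given trap. There are two of these for each of traps 1 and 2, and four for trap 3. If it continues through $u'',y$ to $u$ and turns, it is forced through $v,v',v'',o$ to $d$. If it continues through $v''$ to $v$ and turns, it passes through $y$ to $u$ and is forced through $u',u'',o$ to $d$. These paths have weight at most $B$. In trap 3 there are $K_2$ routes from $y$ to $u$.

(b) All edges of $A_\lambda$ are always enabled. By Lemma 3, three kinds of prefixes contribute to $\sum_\sigma V(\sigma e)$ for $e=(A_\lambda,r_{\lambda i})$.

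- Those that come from $A$ and have bypassed a gate of the other player contribute $4\sum_jM_{ij}x_{1-\lambda,j}$.
- Those that come from the other player and have bypassed $g_{\lambda i}$ contribute $4\sum_{k=1}^mM_{ki}$.
- Those that come from $A$ and have bypassed $g_{\lambda i}$ contribute $\nu\kappa_{\lambda i}$.

Here we used that the moves at the nodes $r$ and at the final gate are forced on a crossing path. Equation (6) now gives the first drift. At $r_{\lambda i}$, only prefixes of the third kind both have a choice and can be rewarded. They die if they move to $A_{1-\lambda}$. This gives the second drift.

(c) Every prefix ending at $f$, other than $(s,f)$, has visited $c$. The rest follows from Lemma 3. ∎

For any bounded measurable $\nu(t)\ge0$, the differential equations with drifts (9) have a unique solution from the uniform state. By substitution, in this solution all $\kappa_{\lambda i}$ equal a common value $\kappa(t)\in[\frac12,1]$, and $x_0=x_1$ is the solution of (5). Along it,

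$$\Xi=n\Theta\kappa\varphi.\tag{10}$$

The last lemma concerns the discrete algorithm. Let $\sigma^*=(s,w,u_3,u_3')$.

**Lemma 5.** *Every reward of a walk that does not begin with $\sigma^*$ multiplies $q(\sigma^*)$ by at most $1-a$. From any state reached after at least one reward, the probability that a later walk begins with $\sigma^*$ is at most $q(\sigma^*)/a^2$.*

**Proof:** If the rewarded walk begins with $s,w,u_3,v_3$, the factor is $1-a$ by (1). Otherwise the walk avoids $w$, so $p(s,w)$ is multiplied by $1-a$ and $p(w,u_3)$ is unchanged. If such a walk has a choice at $u_3$, it must turn there in order to reach $d$. So $p(u_3,u_3')$ does not increase.

By (1), the most recently rewarded path has probability at least $a$. Averaging its length into $T$ leaves it eligible for reward, and unrewarded walks cannot lower $T$. Hence the expected wait for the next reward is always at most $1/a$. The expected sum of $q_k(\sigma^*)$, up to the next walk that begins with $\sigma^*$, is therefore at most $a^{-1}\sum_{j\ge0}(1-a)^jq(\sigma^*)=q(\sigma^*)/a^2$. This sum bounds the probability in question. ∎

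### 3.3. *Proof of Theorem 1*

The *odds* of one of the seven nodes $u_i,v_i,f$ are its escape probability divided by its turn probability. Initially all odds equal 1. Let $p_{\rm dir}$ be the total probability of the direct edges.

**Proof of part (i):** Let $H(P)<\infty$ and fix a limit trajectory. We verify the hypothesis of Lemma 1(b).

Each edge out of $s$ has $\Delta_e\le1$. By (7), $1-p_{\rm dir}\le\eta$ on $[0,t_0]$. Thus (8) holds on $(0,t_0]$, and $N(t_0)\ge5(Z+W)$. At each of $o_1,o_2,c$, the edge to $d$ is the shortest completion of every prefix. Its probability is therefore nondecreasing, and at least $\frac12$ at all times.

Let $t_2\le\infty$ be the first time at which $T=U(B+1)$. On $(0,t_2)$, Lemma 4(a) shows that the logarithm of the odds at each $u_i,v_i$ has derivative at most $-1$. Hence

$$V(s,u_1),\ V(s,u_2),\ V(s,w)\ \le\ 2\exp(-t)\qquad(t<t_2).\tag{11}$$

*Step 1: $T<U(B+10)$ on $(0,t_2)$.* Suppose that $t''<t_2$ is the first time at which $T=U(B+10)$. Let $t'>t_0$ be the last earlier time at which $T=U(B+6)$. Before $t''$, Lemma 3 and (11) give

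$$(\log p_{\rm dir})'\ge-q(\rho)-2\exp(-t).$$

We have $\ell_\rho<UW$, $\ell_{\max}<U(Z+W)$ and $T(t')\ge UZ$. These imply $\int_0^{t'}q(\rho)\le WN(t')/Z$. On $(t',t'')$ the direct paths are rewarded, so $(\log p_{\rm dir})'=1-V(s)$. Therefore

$$\int_{t'}^{t''}(1-V(s))\le-\log p_{\rm dir}(t')\le3+\frac{WN(t')}Z .$$

On this interval no path exceeds $T$ by more than $UW$. By (4),

$$4U=T(t'')-T(t')\le UW\Big(\frac3{N(t')}+\frac WZ\Big)<U,$$

which is a contradiction. So all of Lemma 4, and also (10), hold on $(0,t_2)$.

*Step 2: $t_2$ is finite.* We have $q(\rho)=p(s,f)\,p(f,f')\,p(c,d)$. In the sum of the three drifts, the terms from the prefixes of $\rho$ telescope to $1-V(s)$. The other prefixes contribute nonnegative terms at $c$, and a total of $-p(f,A)\Xi$ at $f$. Thus

$$(\log q(\rho))'\ge1-V(s)-p(f,A)\,\Xi\qquad(t<t_2).\tag{12}$$

Suppose that $t_2=\infty$. Then $\Xi\to0$ by (10) and Lemma 2. By Lemma 4(c), the logarithm of the odds at $f$ has derivative at least $\frac12-\Xi$, so $p(f,A)$ is integrable. Lemma 1(a) gives $\limsup T\le\ell_\rho<U(B+1)$, a contradiction.

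*Step 3: $q(\rho)\ge\frac12$ at time $t_2$.* Let $t_1>t_0$ be the last time before $t_2$ at which $T=U(B+2)$. On $(t_1,t_2)$ we have $\Theta=0$, and the direct paths are not rewarded. So (11) and (12) give

$$V(s)\le q(\rho)+2\exp(-t),\qquad q(\rho)'\ge q(\rho)(1-q(\rho))-2\exp(-t).$$

By (4), $-T'\le\ell_{\max}V(s)/N(t_0)$. Since $T$ falls by $U$, we get $\int_{t_1}^{t_2}V(s)\ge5$. Also $\int_{t_1}^\infty2\exp(-t)\,dt\le\frac14$.

If $q(\rho)$ stayed below $\frac34$ on this interval, it would increase by at least $\frac14(5-\frac14)-\frac14>\frac34$, which is impossible. So it is at least $\frac34$ at some time, and it then loses at most $\frac14$ by time $t_2$.

*Step 4: eventually $T<UZ$.* Consider the times after $t_2$, for as long as $T<U(B+2)$. The direct paths are not rewarded, so $p_{\rm dir}/p(s,f)$ does not increase. No path that turns at $f$ is rewarded, so $p(f,f')$ does not decrease. Hence the ratio $q(\rho)/(p_{\rm dir}+p(s,f))$ remains at least $\frac12$.

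Of the walks that start with $s,u_i$ and reach $o_i$, for $i=1,2$, at least half then move to $d$, and these are short. All complete paths through $w$ are short. So short paths carry at least half of $\sum_\pi q(\pi)$, and the mean length of a complete walk is at most $U(Z/2+W)\le0.6\,UZ$. In particular, $T$ never returns to $U(B+2)$.

Moreover $N(t)\to\infty$. Otherwise $V(s)\le N'$ would be integrable, so $p_{\rm dir}$ would be bounded away from zero, although $p_{\rm dir}\le N'$. It follows that $\limsup T\le0.6\,UZ$.

*Step 5: convergence.* Once $T<UZ$, no path that uses $h\to u_3''$ is rewarded. A walk that uses $h\to v_3''$ has no choice at $u_3$ or $u_3''$. So only the prefixes of $\pi^*$ contribute to the drifts of its edges, and they telescope to

$$(\log q(\pi^*))'=1-V(s).$$

Lemma 1(a) gives $T\to\ell^*$. Eventually $V(s)=q(\pi^*)$, and therefore $q(\pi^*)\to1$. This proves part (i). ∎

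**Proof of part (ii):** For an edge $e$, count the prefixes after which $e$ is enabled and from which a complete path continues by a different edge. Except for the escape of $u_3$, this count has a bound independent of $K_1,K_2,K_3$. Indeed, the direct edges and the dead ends at $w$ lead to no further choices. After a route from $y_3$ to $u_3$, the only possible choice is at $u_3$, and there the escape dies.

Let $C_0\ge\Lambda$ be an integer that bounds these counts. Let it also bound the Lipschitz constant of (9), with $\Theta=4$, as a function of the logarithms of the probabilities in the maximum norm. Put

$$\gamma=\frac1{16UC_0},\qquad K_2=\frac2\gamma,\qquad k_1=\Big\lfloor\frac\gamma b\log\frac1b\Big\rfloor .$$

We first treat small $a\ge\exp(-H(P))$. Then $bk_1\le H(P)/\Lambda$. Below, $o(1)$ refers to $a\to0$. All error bounds are computable and do not depend on $K_3$ or on the value of $H(P)$.

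Consider three conditions after iteration $k\ge1$.

- (A) $p_e\ge b^{1/(8U)}$ for all edges, except the escape of $u_3$ and the edges out of $w$.
- (B) At most $\eta k$ of the first $k$ walks are not direct.
- (C) The values $V(\sigma\,\mathrm{turn})$ of the prefixes ending at $f$ add up to at least 2.

Let $\tau$ be the first $k$ at which one of them fails, or $k_1$ if that is smaller. Under (A), every prefix that avoids the excepted edges has probability at least $b^{1/8}$. Under (B), equation (8) holds, so Lemma 4 applies with $\Theta=4$.

*Condition (A).* By (1), for each edge named in (A), the process $(1+C_0b)^{-k}/p_e$ is a supermartingale. Also $(1+C_0b)^{k_1}\le b^{-1/(16U)}$. By the maximal inequality and a union bound, (A) fails by iteration $k_1$ with probability $o(1)$.

*Condition (C).* The first iteration changes no action probability. From then on, while (A) and (B) hold, apply (3) with $\mu=b^{1/8}$ to the variables $\log x_{\lambda i}$ and $\log\kappa_{\lambda i}$. This is allowed because their prefixes avoid $w$ and trap 3.

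Up to iteration $k_1$, the stopped martingale parts have variance $O(b^{3/4}\log(1/b))$. They therefore stay below $b^{1/4}$ in absolute value with probability $1-o(1)$. The other errors add up to $O(b^{7/8}\log(1/b))$. By Gronwall's inequality, the variables stay within

$$O\big(b^{1/4}\exp(C_0bk_1)\big)=O(b^{3/16})$$

of the solution of (9) at time $bk$. On that solution $\Xi\ge4$, by (10) and Lemma 2. So the probability that (C) fails at $\tau$ while (A) and (B) still hold is $o(1)$.

*Decay of the odds.* Let $O_k$ be the odds at one of the seven nodes, and let $\sigma$ be a prefix with a choice there. By (1), a reward through the escape edge $e$ multiplies the odds by $1+b/q(\sigma e)$. A reward through the turn edge $e$ divides them by $1+b/q(\sigma e)$. In either case the event has probability $q(\sigma e)V(\sigma e)$.

For $1\le k<\tau$, the turns counted in Lemma 4(a) and in (C) have $q(\sigma e)\ge b^{1/8}\ge3b$. Hence, conditionally on the past,

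$$E[O_{k+1}]\le(1+b-2\cdot\tfrac34b)\,O_k=(1-\tfrac b2)\,O_k.\tag{13}$$

At $u_3$ the same calculation gives

$$E[O_{k+1}]\le\exp(-(3K_2-1)b)\,O_k.\tag{14}$$

*Condition (B).* Let $Y_k$ be the sum of the seven odds. By (13), the expectation of $b\sum_{1\le k<\tau}Y_k$ is at most 14. So this sum exceeds $112/\delta$ with probability at most $\delta/8$.

Let $Q_k=1-p_{\rm dir}$. For $1\le k<\tau$, a walk that is not direct can be rewarded only if it escapes from the first trap or switch that it meets. Each of the four corresponding actions of $s$ thus has reward probability at most $Y_k$. It follows that $E[Q_{k+1}]\le(1+bY_k)Q_k$, conditionally on the past. Therefore $Q_k\exp(-b\sum_{1\le j<k}Y_j)$, stopped at $\tau$, is a supermartingale. Its initial value is at most $4/K_1$. By (7),

$$\mathrm{Prob}\,\big[\max_{k\le\tau}Q_k>\delta\eta/8\big]\le\delta/4.\tag{15}$$

While $Q_k\le\delta\eta/8$, the indicators of the walks that are not direct can be dominated by independent Bernoulli variables of mean $\delta\eta/8$. The running averages of such variables form a reverse martingale. They ever exceed $\eta$ with probability at most $\delta/8$.

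*Conclusion for small $a$.* Outside an event of probability $3\delta/8+o(1)$, all three conditions hold through iteration $k_1$, and $q_k(\sigma^*)\le Q_k<\frac12$ for all $k\le k_1$. By (14) and the choice of $K_2$, the odds at $u_3$ satisfy

$$E\big[O_{k_1}\mathbf 1[\tau=k_1]\big]\le b^3$$

for small $a$. If these odds are below 1, a reward has occurred. Since $q(\sigma^*)\le O_{k_1}$ at iteration $k_1$, Lemma 5 bounds the conditional probability of a later walk beginning with $\sigma^*$ by $O_{k_1}/a^2$. This bound is trivial if $O_{k_1}\ge1$. Its contribution to the failure probability is at most $b^3/a^2=o(1)$.

If no such walk occurs, $q_k(\sigma^*)$ never increases again, and $q_k(\pi^*)\le q_k(\sigma^*)<\frac12$ for all $k$. This proves (ii) for $a\le a_0$, where $a_0>0$ is a computable rational that does not depend on $K_3$.

*The range $a>a_0$.* Let $\pi_0$ be a shortest complete path that avoids $w$. Let $\beta>0$ be the initial value of $p_{\rm dir}\,q(\pi_0)$, which does not depend on $K_3$ or $a$.

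Suppose that no walk has yet been rewarded or used the edge $w\to u_3$. After one more direct walk we have $T>\ell_{\pi_0}$, so the next two iterations produce a reward with probability at least $\beta$. This initial phase therefore has expected length at most $2/\beta$. The edge $w\to u_3$ is used at or before the first reward with probability at most $2/(\beta K_3)$.

Otherwise $q(\sigma^*)\le1/K_3$ after the first reward. By Lemma 5, the probability that any walk ever begins with $\sigma^*$ is at most

$$\frac2{\beta K_3}+\frac1{a_0^2K_3}.$$

Choose $K_3\ge3$ so that this is at most $\delta$. If no walk begins with $\sigma^*$, then $q_k(\pi^*)\le1/K_3<\frac12$ for all $k$. This completes the construction and the proof. ∎

## 4. Consequences

By Matiyasevich's theorem [16], no algorithm decides whether an integer polynomial in several variables has an integer zero. This remains true for polynomials with $P(0)\ne0$. In particular, no computable function of $P$ bounds all finite values of $H(P)$, since a finite search would then decide the question.

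Let $\mathcal G$ be the set of unit-length directed graphs with a unique shortest path on which the algorithm of Section 2.3 is ε-optimal. Write $|G|$ for the number of nodes of $G$.

**Corollary 1.**

*(1) For every $\delta>0$ there is a unit-length graph with a unique shortest path on which $\Gamma(a)\le\delta$ for all $a\in(0,1)$.*

*(2) The set $\mathcal G$ is undecidable.*

*(3) There is no computable function $\chi$ such that $\Gamma(a)>\frac12$ for all $G\in\mathcal G$ and all $a<1/\chi(|G|)$.*

*(4) There is no computable function $\chi$ such that every $G\in\mathcal G$ has a step length $a$ with*

$$\mathrm{Prob}\,[\,q_k(\pi^*)\ge\tfrac12\text{ for some }k\le\chi(|G|)\,]>\tfrac12 .$$

**Proof:** For (1), take $P(y)=y^2+1$. For the other parts, take $G=G(P,\frac14)$. By Theorem 1, $G\in\mathcal G$ exactly when $H(P)<\infty$, which proves (2).

Let $H(P)<\infty$. Since $\Gamma(\exp(-H(P)))\le\frac14$, a function as in (3) would give $H(P)\le\log\chi(|G|)$. A step length as in (4) must satisfy $a<\exp(-H(P))$. Each iteration increases $p(s,w)$ by at most $a$, so $q_k(\pi^*)\le\frac14+ak$. This would give $H(P)\le\log(4\chi(|G|))$. Either bound is computable from $P$, which is impossible. ∎

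Two further points follow.

(1) The algorithms of [1] stop successfully when the probability of the traversed path exceeds a level $P_{pop}$, which is 0.9 in the experiments. For every $P_{pop}\ge\frac12$, Theorem 1(ii) and Corollary 1(4) apply to the event that $\pi^*$ passes this test.

(2) Algorithm 5 of [1] replaces the sampled edge lengths by their averages. With constant lengths this has no effect, so adding it to Algorithm 4 leaves all our conclusions unchanged.

## 5. Conclusion

Under the conventions of Section 2, the convergence theorem stated in [1] for Algorithm 4 fails on unweighted directed graphs. No decidable condition describes exactly the graphs on which it holds, and on those graphs it admits no computable bound on the step length or the running time. The cause is that the step length rule gives rare prefixes the same influence as common ones, while loop avoidance lets different prefixes disagree about the best action at a node. Our graphs are very large and use both cycles and dead ends. The results do not contradict the experiments of [1], and they do not cover its other step length rules.
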